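# The Statistical Price of Screening: A Lower Bound on Edge Detection for the Graphical Lasso with Any Penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brain and gene networks are often estimated by penalized Gaussian likelihood, with edges read from the nonzero entries of the solution. Structural penalties are designed to make these edges more accurate, and screening makes the computation affordable. We show that the property behind screening limits the accuracy of every such method. Count as a mistake either a false edge or a missed edge of magnitude at least $\beta$. Weaker edges may be present and need not be found. Fix $\kappa>1$ and $\varepsilon\in(0,1)$, and consider $n$ samples of $p$ variables whose precision matrix has eigenvalues in $[1/\kappa,\kappa]$ and degree at most a large constant $d(\kappa,\varepsilon)$. A known thresholding method makes no mistake with high probability once $n\beta^2\ge C\log p$. We prove that, for large $n$ and $p$, the global minimizer of a penalized likelihood needs $n\beta^2\ge\min(n,p)^{1-\varepsilon}$ in the worst case. This holds for every penalty fixed in advance, convex or not. When $n\beta^2=C\log p$ and $n\ge\log^2p$, every such estimator makes $\Omega(p/\log^{1+\varepsilon}p)$ mistakes on some model. The bound also covers information criteria, Bayesian posterior modes over graphs, and tuning over a grid.

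**Keywords:** Graphical lasso, structural regularization, screening, edge detection, lower bounds

## 1. INTRODUCTION

A reconstructed network is a list of claims that particular elements interact directly. Real systems contain interactions of all sizes, and some are too weak to be seen in the available data. A reasonable goal is therefore to report every strong interaction and no absent one.

In a Gaussian graphical model, interactions are the nonzero off-diagonal entries of the precision matrix. The graphical lasso estimates this matrix by $\ell_1$-penalized likelihood [7, 21]. Ravikumar *et al.* [17] proved that it meets the goal above, with "strong" meaning of order $\sqrt{\log p/n}$, under conditions on the Fisher information that include incoherence. Without incoherence it can select a wrong graph even with unlimited data [13].

The usual response is to change the penalty. Yang *et al.* [20] introduced the structural graphical lasso, which admits a general convex penalty, and found in experiments that a tree-structured penalty detects edges better than the $\ell_1$ norm. They also extended the screening rules of [12, 19], which locate zeros of the solution in advance so that the corresponding sample covariances can be discarded. Nonconvex penalties can remove the need for incoherence when every true edge is strong [11]. This leaves a basic question. Can some penalty detect strong edges at the optimal rate, without false edges, on all sparse and well-conditioned networks?

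We show that none can, and that screening explains why. If the solution lies inside a graph $H$, it is determined by the sample variances and the sample covariances on $H$. We construct networks in which these statistics cannot distinguish a strong edge from an absent one, although the full sample covariance distinguishes them easily.

The contributions are the following.

- We isolate the property on which screening relies, and show that penalized likelihood has it for every fixed penalty.
- We prove that every selector with this property makes at least about $p/(n\beta^2)^{1+\varepsilon}$ mistakes on some well-conditioned model of bounded degree. This holds when $n\beta^2$ exceeds a constant and $(n\beta^2)^{1+\varepsilon}\le\min(n,p)$, and the degree bound depends on $\varepsilon$ and the eigenvalue bounds.
- In particular, when $p\ge n$ and $n$ is large, no penalty reliably avoids false edges while finding all edges of magnitude $n^{-\varepsilon}$. A method without the screening property finds all edges of order $\sqrt{\log p/n}$.

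**Notation:** Graphs are identified with their edge sets. The graph of a symmetric matrix $\Theta$ is $E(\Theta)=\{\{i,j\}:i\ne j,\ \Theta_{ij}\neq0\}$. For a graph $H$, the matrix $S_H$ keeps the diagonal of $S$ and its entries on $H$, and is zero elsewhere. We write $\mathcal V_H$ for the symmetric matrices with $E(\Theta)\subseteq H$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and linear maps, $\|\cdot\|_{\max}$ is the largest absolute entry, and $A_j$ is column $j$ of $A$. Total variation distance is denoted by $\mathrm{TV}$.

**Organization:** Section 2 states the lower bound and reduces it to a construction, which is given in Section 3. Section 4 reviews related work, and Section 5 concludes.

## 2. SCREENABLE GRAPH SELECTION

Let $X\in\mathbb R^{n\times p}$ have independent rows with law $N(0,\Theta^{-1})$, and let $S=X^\top X/n$. The structural graphical lasso solves

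$$\min_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(S\Theta)+\phi(\Theta).\tag{1}$$

We allow $\phi$ to be any lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$. It may depend on $n$, $p$ and prior knowledge, but not on the data.

Section 2.1 defines the task and the screening property. Section 2.2 recalls what can be achieved without that property. Section 2.3 contains the main theorem, and Section 2.4 discusses its scope.

### 2.1 Formulation

Let $\mathcal M(p,d,\kappa)$ be the set of $p\times p$ precision matrices with eigenvalues in $[1/\kappa,\kappa]$ whose graph has maximum degree at most $d$. The number of mistakes of a graph $G$ at level $\beta>0$ is

$$\operatorname{err}_\beta(G,\Theta)=|G\setminus E(\Theta)|+\big|\{\{i,j\}\notin G:\ i\neq j,\ |\Theta_{ij}|\ge\beta\}\big|.$$

A *selector* is a measurable map $\widehat G$ from sample covariance matrices to graphs.

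**DEFINITION 1.** *A selector $\widehat G$ is* screenable *if, for every graph $H$, there is a measurable map $\widehat G_H$ such that*

$$\widehat G(S)=\widehat G_H(S_H)\qquad\text{whenever }\widehat G(S)\subseteq H.$$

Thus, once the pairs outside $H$ are known to be unselected, their covariances can be discarded. We do not require an efficient rule for finding $H$.

**LEMMA 1.** *Suppose that a selector minimizes a measurable score $f_G(S_G)$ over graphs $G$, with ties broken in a fixed order. Then it is screenable. In particular, a screenable selector returns the graph of a global minimizer of (1) whenever one exists, with ties broken in any prescribed order.*

PROOF. Let $\widehat G_H$ minimize the same score over subgraphs of $H$. It uses only $S_H$, and it returns the overall minimizer whenever that graph is contained in $H$.

For (1), let $f_G$ be the minimum of the objective over matrices with graph exactly $G$, or $+\infty$ if this minimum is not attained. It depends only on $S_G$. It is measurable because these matrices form a countable union of compact sets. When (1) has a solution, the graphs of least score are exactly the graphs of its solutions. □

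For convex $\phi$ the solution is unique, so ties do not arise.

### 2.2 A Benchmark Algorithm

The following guarantee for thresholded CLIME is due to Cai, Liu and Luo [3]. We include the short argument.

**PROPOSITION 1.** *For $0<\beta\le1$ there is a selector, computable by linear programming, such that every $\Theta\in\mathcal M(p,d,\kappa)$ satisfies*

$$\Pr\big(\operatorname{err}_\beta(\widehat G,\Theta)>0\big)\le2p^2e^{-cn\beta^2},\qquad c=c(d,\kappa)>0.$$

PROOF. Put $\Sigma=\Theta^{-1}$, $L=\kappa\sqrt{d+1}$ and $\lambda=\beta/(4L^2)$. Each column of $\Theta$ has $\ell_1$ norm at most $L$. Let $w_j$ minimize $\|w\|_1$ subject to $\|Sw-I_j\|_\infty\le L\lambda$. For $i<j$, select $\{i,j\}$ if $|(w_j)_i|\ge\beta/2$.

Suppose that $\|S-\Sigma\|_{\max}<\lambda$. Then $\Theta_j$ is feasible, so $\|w_j\|_1\le L$, and

$$\|w_j-\Theta_j\|_\infty\le L\|\Sigma w_j-I_j\|_\infty<2L^2\lambda=\beta/2.$$

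There is then no mistake. Bernstein's inequality and a union bound give the stated probability. □

### 2.3 The Price of Screening

The main result is the following theorem.

**THEOREM 1.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$ there are constants $d$ and $s_0$ with the following property. Suppose that $s=n\beta^2$ satisfies*

$$s\ge s_0,\qquad s^{1+\varepsilon}\le\min(n,p),$$

*and put $N=\lfloor p/s^{1+\varepsilon}\rfloor$. For any screenable selectors $\widehat G^1,\dots,\widehat G^K$, there is $\Theta\in\mathcal M(p,d,\kappa)$ such that*

$$\Pr\Big(\min_{l\le K}\operatorname{err}_\beta(\widehat G^l,\Theta)\le N/40\Big)\le Ke^{-N/5}.\tag{2}$$

The proof uses independent copies of the next construction, which is established in Section 3.

**THEOREM 2.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$ there are $d$ and $s_0$ such that the following holds whenever $s=n\beta^2\ge s_0$ and $s^{1+\varepsilon}\le n$. There are an integer $q\le s^{1+\varepsilon}$, a pair $e$ of variables, and two random experiments, numbered 0 and 1. Each experiment produces a matrix $\Theta\in\mathcal M(q,d,\kappa)$, a sample of size $n$ from $N(0,\Theta^{-1})$, and a graph $H$ that may depend on the sample, such that:*

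- *$E(\Theta)\subseteq H$ in both experiments;*
- *$\Theta_e=0$ in experiment 0, and $\Theta_e\ge\beta$ in experiment 1;*
- *the two laws of $(H,S_H)$ are within total variation distance $1/10$.*

PROOF OF THEOREM 1. Take $N$ disjoint blocks of $q$ variables and independent fair bits $x_1,\dots,x_N$. Run experiment $x_i$ on block $i$, independently across blocks. Let the remaining variables be independent standard normals. This defines a random $\Theta\in\mathcal M(p,d,\kappa)$ and a sample from it. Write $e_i$ and $H_i$ for the pair and graph of block $i$, and $Y_i$ for its observation $(H,S_H)$.

Fix one screenable selector $\widehat G$ and put $k=\lfloor N/40\rfloor$. Let $J$ be a set of $2k$ blocks. Let $H^J$ consist of all the graphs $H_i$, together with the complete graph on the union of the blocks in $J$ and the remaining variables. For $i\notin J$, define the guess

$$\hat x_i^J=\mathbf 1\{e_i\in\widehat G_{H^J}(S_{H^J})\}.$$

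Let $Z_J$ be the number of wrong guesses.

Suppose that $\widehat G$ makes at most $k$ mistakes. Its false edges meet at most $2k$ blocks, and its true edges lie in the graphs $H_i$. Hence $\widehat G(S)\subseteq H^J$ for some $J$. For this $J$, Definition 1 shows that $\hat x_i^J$ records whether $e_i\in\widehat G(S)$. Every wrong guess is then a mistake of $\widehat G$, so $Z_J\le k$.

Now fix $J$. The guesses are functions of $(Y_i)_{i\notin J}$ and of variables independent of $(x_i,Y_i)_{i\notin J}$. Given this information, the bits $x_i$ with $i\notin J$ are independent. Guess $i$ is wrong with conditional probability at least

$$\pi_i=\min_{x\in\{0,1\}}\Pr(x_i=x\mid Y_i).$$

The $\pi_i$ are independent, and Theorem 2 gives $\mathbb E\pi_i\ge(1-1/10)/2=9/20$. Therefore

$$\Pr(Z_J\le k)\le9^k\,\mathbb E\,9^{-Z_J}\le9^k\prod_{i\notin J}\Big(1-\tfrac89\mathbb E\pi_i\Big)\le9^k(3/5)^{N-2k}.$$

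A union bound over $J$ yields

$$\Pr\big(\operatorname{err}_\beta(\widehat G,\Theta)\le k\big)\le\binom N{2k}9^k(3/5)^{N-2k}\le e^{(0.2+0.06-0.48)N}\le e^{-N/5}.$$

Summing over the $K$ selectors proves (2) on average over $\Theta$, and hence for some fixed $\Theta$. □

**COROLLARY 1.** *Fix $\kappa$, $\varepsilon$ and $d$ as in Theorem 1.*

*(a) Let $\min(n,p)$ be sufficiently large. If a screenable selector makes no mistake at level $\beta$ with probability at least $0.9$ on every model in $\mathcal M(p,d,\kappa)$, then $n\beta^2\ge\min(n,p)^{1-\varepsilon}$.*

*(b) Let $p\to\infty$, $n\ge\log^2p$ and $n\beta^2=C\log p$, where $C$ is a sufficiently large constant. With probability tending to one, the selector of Proposition 1 makes no mistake. Every screenable selector makes $\Omega(p/\log^{1+\varepsilon}p)$ mistakes on some model, with probability tending to one.*

PROOF. Raising $\beta$ cannot increase the number of mistakes. If (a) failed, we could therefore take $s=\min(n,p)^{1-\varepsilon}$. Then $N\ge1$, and (2) bounds the success probability by $e^{-1/5}<0.9$. For (b), substitute $s=C\log p$ into Proposition 1 and Theorem 1. □

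### 2.4 Discussions

**Structural and nonconvex penalties:** Theorem 1 applies to the $\ell_1$, group and tree penalties of [20], with any weights and any tree. It applies equally to global solutions with SCAD, MCP or $\ell_0$ penalties. The penalty may even be designed with knowledge of our construction.

**Other scores:** The extended BIC [6] has the form in Lemma 1. So does the negative log posterior probability of a graph, under any prior. Lemma 1 also covers (1) applied to the sample correlation matrix, because $S_G$ includes the diagonal.

**Tuning:** The minimum in (2) is taken after seeing both the data and the truth. The bound therefore covers every rule, including cross-validation, that chooses among $K$ fixed penalties. Even for $K=e^{N/10}$, the probability in (2) is at most $e^{-N/10}$.

**Limits of the result:** The hard models contain weak edges, so the theorem does not conflict with guarantees that assume all edges are strong. It does not cover thresholding after the fit, penalty weights estimated from off-diagonal covariances, or arbitrary local minima. Neighborhood regression [14] is also outside its scope, since it uses covariances between nonadjacent neighbors of a node. Finally, the bound is a worst-case one and its constants are large.

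## 3. CONSTRUCTION OF THE HARD NETWORKS

Experiment 0 uses two independent tree-like regions. Among $m$ candidate pairs joining them, we keep a random subset whose sample covariances are biased upward, each by less than one standard error. Experiment 1 uses a sparse model in which these biased values are the true covariances. The regions are wired so that this model must contain an edge nearly $\sqrt m$ times larger than the bias.

Fix $0<\rho\le1/20$ with $1-4\rho\ge1/\kappa$. Choose a power of two $r\ge4$ so large that

$$\alpha=\frac{\log(2/\rho^3)}{\log r}\qquad\text{satisfies}\qquad(1+\varepsilon)(1-6\alpha)>1.\tag{3}$$

Let $h$ be the largest integer with $5r^h\le s^{1+\varepsilon}$, and set

$$d=10r^3,\quad m=r^h,\quad\eta=(\rho^3/2)^h=m^{-\alpha},\quad t=\frac{\eta^2}{\sqrt n},\quad\tau=t\sqrt m.$$

Since $m\le n$, we have $\tau\le\eta^2$. We take $s_0$ large enough that $h\ge1$ and

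$$\tau\le\rho\eta/1000.\tag{4}$$

Below, $o(1)$ refers to $s\to\infty$ with $\kappa,\varepsilon$ fixed, uniformly in $n\ge s^{1+\varepsilon}$.

### 3.1 Two Independent Regions

Index the nodes of the complete $r$-ary tree of depth $h$ by words $u$. The children of $u$ are $ui$ for $1\le i\le r$, and its parent is $u^-$. Let $Q$ be the Sylvester Hadamard matrix of order $r$. The matrix $Q/\sqrt r$ is orthogonal, and each row of $Q$ has at least $r/2$ entries equal to $+1$.

The left region has a variable $a_u$ for each node. The right region has a variable $b_u$ for each node, variables $c_{u1},\dots,c_{ur}$ for each internal node, and a variable $z_u$ for each leaf. There are $q\le5m\le s^{1+\varepsilon}$ variables in total.

Let $\Theta_0=\Theta_L\oplus\Theta_R$ be symmetric with unit diagonal and the following nonzero off-diagonal entries:

$$\Theta_L(a_u,a_{ui})=-\frac{\rho}{\sqrt r},\qquad\Theta_R(b_u,c_{uj})=\frac{\rho}{\sqrt r},$$

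$$\Theta_R(c_{uj},b_{ui})=-\frac{\rho\,Q_{ij}}{\sqrt r},\qquad\Theta_R(b_u,z_u)=-\rho.$$

The first family has operator norm at most $2\rho$, as one sees by splitting it into disjoint stars at even depths and at odd depths. Each of the other three families is a disjoint union of blocks of operator norm $\rho$. Thus $\Theta_0$ has eigenvalues in $[1-3\rho,1+3\rho]$. Its degree is at most $2r$. Put $\Sigma_0=\Theta_0^{-1}$.

The distinguished pair is $e=(a_\varnothing,b_\varnothing)$, which joins the two roots. For a set $T$ of leaves, define a set of left-right pairs by

$$F_T=\{(a_u,b_u):\text{all }u\}\cup\{(a_{ui},c_{uj}):Q_{ij}=1\}\cup\{(a_u,z_u):u\text{ a leaf},\ u\notin T\}.$$

**LEMMA 2.** *There is a matrix $A$, indexed by left-right pairs and supported on $F_T$, with $A_e\ge1$ and $\|A\|\le2$, such that $D=\Theta_LA\Theta_R$ satisfies*

$$D_e=1,\qquad D=0\ \text{ on }F_T\setminus\{e\},\qquad D(a_u,z_u)\le-\frac{\rho\eta}{\sqrt m}\ \text{ for }u\in T.$$

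PROOF. Let $W$ be the principal submatrix of $\Theta_L\otimes\Theta_R$ indexed by $F_T$. It has unit diagonal and eigenvalues at least $(1-3\rho)^2\ge1/2$.

Two pairs interact in $W$ only if their left ends are equal or adjacent and their right ends are equal or adjacent. Siblings in the left tree are not adjacent. Hence the only nonzero off-diagonal entries of $W$ are

- $-\rho^2/r$, between $(a_u,b_u)$ and $(a_{ui},c_{uj})$;
- $-\rho/\sqrt r$, between $(a_{ui},c_{uj})$ and $(a_{ui},b_{ui})$;
- $-\rho$, between $(a_u,b_u)$ and $(a_u,z_u)$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Let $A$ be column $e$ of $W^{-1}$, extended by zero. Then $A\ge0$ and $\|A\|\le2$, and $D$ has the stated values on $F_T$.

Dropping nonnegative terms from the equations defining $A$ gives $A_e\ge1$ and

$$A(a_{ui},b_{ui})\ge\frac\rho{\sqrt r}\sum_{j:Q_{ij}=1}A(a_{ui},c_{uj})\ge\frac{\rho}{\sqrt r}\cdot\frac r2\cdot\frac{\rho^2}r\,A(a_u,b_u).$$

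Thus $A(a_u,b_u)\ge(\rho^3/(2\sqrt r))^h=\eta/\sqrt m$ at every leaf. For $u\in T$, the only pair of $F_T$ that interacts with $(a_u,z_u)$ is $(a_u,b_u)$. Therefore $D(a_u,z_u)=-\rho A(a_u,b_u)$. □

Let $H_T$ be the union of $E(\Theta_0)$ and the support of $D$. We record three properties.

1. The degree of $F_T$ is at most $r+2$. Hence the degree of $H_T$ is at most $(2r+1)^2(r+2)+2r\le d$.
2. We have $H_T\cap F_T=\{e\}$.
3. For a leaf $u$, the neighbors of $z_u$ in $H_T$ lie in $\{b_u,a_{u^-},a_u\}$, and $a_u$ is a neighbor only if $u\in T$.

For the third property, note that every pair of $F_T$ with right end $b_u$ or $z_u$ has left end $a_u$, and then use the second property.

### 3.2 Two Connected Regions

Under $N(0,\Sigma_0)$, define for each leaf $u$ the residuals

$$R_u=a_u-\frac\rho{\sqrt r}a_{u^-},\qquad\zeta_u=z_u-\rho b_u.$$

Completing squares in the density shows that these are independent standard normals. They are also independent of all nonleaf $a$ variables and all $b$ and $c$ variables.

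Let $\Sigma_T$ be the covariance obtained by replacing $z_u$ with $z_u+tR_u$ for every $u\in T$. For each such $u$, this adds $t$ to the covariance of $(a_u,z_u)$ and $t^2$ to the variance of $z_u$. Nothing else changes, so $\|\Sigma_T-\Sigma_0\|\le2\tau$.

We now pass to the covariance selection model [5] on $H_T$ with the same moments.

**LEMMA 3.** *There is $\Theta_T\in\mathcal V_{H_T}\cap\mathcal M(q,d,\kappa)$ such that*

$$(\Theta_T^{-1})_{H_T}=(\Sigma_T)_{H_T},\qquad\|\Theta_T-\Theta_0\|\le7\tau.$$

*If $|T|\ge m/4$, then $(\Theta_T)_e\ge\rho\eta\tau/16$.*

PROOF. Let $g(\Theta)=-\log\det\Theta+\operatorname{tr}(\Sigma_T\Theta)$. Take $\Delta\in\mathcal V_{H_T}$ with $\|\Delta\|\le7\tau$. By (4), the eigenvalues of $\Theta_0+\Delta$ lie in $[1-4\rho,1+4\rho]$. This interval is contained in both $[1/\kappa,\kappa]$ and $[0.8,1.2]$. Taylor's formula gives

$$g(\Theta_0+\Delta)-g(\Theta_0)\ge-2\tau\|\Delta\|+\|\Delta\|^2/3.$$

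The right side is positive when $\|\Delta\|=7\tau$. So $g$ has a minimizer $\Theta_T=\Theta_0+\Delta$ in the interior of this ball in $\mathcal V_{H_T}$. Its stationarity condition is the required equality of moments.

Put $\Gamma=\Theta_T^{-1}-\Sigma_0$. Substituting $\Theta_0=\Theta_T-\Delta$ gives

$$\Theta_0\Gamma\Theta_0=-\Delta+\Delta\Theta_T^{-1}\Delta.$$

Take the inner product of the left-right block of this identity with $A$. By property 2,

$$A_e(\Theta_T)_e=-\langle D,\Gamma_{LR}\rangle+\langle A,(\Delta\Theta_T^{-1}\Delta)_{LR}\rangle.$$

The last term has absolute value at most $2\cdot1.25\cdot49\tau^2\le124\tau^2$. On the support of $D$, the matrix $\Gamma$ agrees with $\Sigma_T-\Sigma_0$. If $|T|\ge m/4$, Lemma 2 therefore gives

$$-\langle D,\Gamma_{LR}\rangle=-t\sum_{u\in T}D(a_u,z_u)\ge\rho\eta\tau/4.$$

By (4), $A_e(\Theta_T)_e\ge\rho\eta\tau/8$. Since $1\le A_e\le2$, the claim follows. □

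### 3.3 Selected Noise

The next lemma shows that selected noise under $\Sigma_0$ imitates a true signal under $\Sigma_T$.

**LEMMA 4.** *Given a sample from $N(0,\Sigma_0)$, one can choose a random set $T$ of leaves so that the law of $(T,S_{H_T})$ is within $o(1)$ in total variation of the following law: draw $T$ uniformly among all sets of leaves, and then sample from $N(0,\Sigma_T)$.*

PROOF. In this proof, each variable and residual denotes its column of $n$ observations. Put

$$\mu_u=tR_u,\qquad\ell_u=\exp\big(\langle\mu_u,\zeta_u\rangle-\|\mu_u\|^2/2\big).$$

Given the sample, place the leaves in $T$ independently, each with probability $\min(\ell_u/2,1)$.

Condition on all columns other than the $z_u$. These columns have the same distribution under the two laws, and given them the leaves are independent under both. Let $P_u$ be the projection onto the plane spanned by $b_u$ and $a_{u^-}$, and put

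$$U(\zeta)=(P_u\zeta,\ \|\zeta-P_u\zeta\|).$$

At leaf $u$, record $(1,\zeta_u)$ if $u\in T$, and $(0,U(\zeta_u))$ otherwise. By property 3, these records and the conditioned columns determine $(T,S_{H_T})$. It suffices to compare the laws of the records.

Fix a leaf and drop its subscript. Let $\gamma_0=N(0,I_n)$ and $\gamma_1=N(\mu,I_n)$, so that $\ell=d\gamma_1/d\gamma_0$. Let $\nu=(\ell/2-1)_+\gamma_0$. Before $U$ is applied, the two branches carry the following measures.

| | Leaf in $T$ | Leaf not in $T$ |
|---|---|---|
| Selection under $\Sigma_0$ | $\frac12\gamma_1-\nu$ | $\gamma_0-\frac12\gamma_1+\nu$ |
| Sampling under $\Sigma_T$ | $\frac12\gamma_1$ | $\frac12\gamma_0$ |

Write $\mathrm{Hel}^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance between the two laws of the record. We use the pointwise bound

$$(\sqrt f-\s\sqrt g)^2\le\min\{|f-g|,\ (f-g)^2/g\}.$$

If $f-g=v+w$, the right side is at most $2|v|+4w^2/g$. The first branch contributes at most the mass $|\nu|$. On the second, take $v$ and $w$ to be the densities of the images under $U$ of $\nu$ and $(\gamma_0-\gamma_1)/2$. This gives

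$$\mathrm{Hel}^2\le3|\nu|+2\chi^2(U_*\gamma_1\,\|\,U_*\gamma_0).\tag{5}$$

Except with probability $e^{-cn}$, we have $\|R\|^2\le2n$, and hence $\|\mu\|^2\le2\eta^4$. Work on this event. Under $\gamma_1$, the variable $\log\ell$ has law $N(\|\mu\|^2/2,\|\mu\|^2)$. Thus

$$|\nu|\le\gamma_1(\ell>2)\le e^{-c/\eta^4}.$$

The map $U$ is invariant under rotations that fix the range of $P$ pointwise. We may therefore average $\gamma_1$ over these rotations without changing $U_*\gamma_1$. Let $\mu',\mu''$ be independent uniformly rotated copies of $\mu$. Data processing and the Gaussian second moment formula give

$$1+\chi^2(U_*\gamma_1\,\|\,U_*\gamma_0)\le\mathbb E\,e^{\langle\mu',\mu''\rangle}\le\exp\Big(\|P\mu\|^2+\frac{\|\mu\|^4}{2(n-2)}\Big).$$

The last step uses $\mathbb Ee^{\lambda\omega_1}\le e^{\lambda^2/(2k)}$ for $\omega$ uniform on the unit sphere of $\mathbb R^k$. The exponent is at most one, so the divergence is at most twice the exponent.

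Since $R$ is independent of $P$, we have $\mathbb E\|P\mu\|^2=2\eta^4/n$. Also, $\mathrm{Hel}^2\le2$ always. Averaging (5) gives

$$\mathbb E\,\mathrm{Hel}^2\le C\big(\eta^4/n+e^{-c/\eta^4}+e^{-cn}\big).$$

Squared Hellinger distance is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$. By Jensen's inequality, the distance in the lemma satisfies

$$\mathrm{TV}^2\le Cm\big(\eta^4/n+e^{-c/\eta^4}+e^{-cn}\big).$$

This is $o(1)$, because $m\le n$ and $\eta=m^{-\alpha}$. □

### 3.4 Screened Sample Covariances

It remains to replace $\Sigma_T$ by $\Theta_T^{-1}$. For the full sample, the usual total variation bound is of order $\sqrt n$ times the distance between the covariances. After screening, the factor $\sqrt n$ disappears.

**LEMMA 5.** *Let $H$ be a graph of maximum degree at most $d$ on $q\le n$ vertices. Let $\Sigma'$ and $\Sigma''$ have eigenvalues in $[1/2,2]$, and suppose that $\Sigma'_H=\Sigma''_H$. Then the laws of $S_H$ under these two covariances are within total variation distance $C(d)\|\Sigma''-\Sigma'\|$.*

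PROOF. Constants in this proof depend only on $d$. Put $\Gamma=\Sigma''-\Sigma'$ and $\Sigma=\Sigma'+v\Gamma$ for $0\le v\le1$. Let $F(X)=f(S_H)$, where $f$ is smooth and compactly supported and $|f|\le1$. It suffices to prove

$$\Big|\frac{d}{dv}\mathbb EF\Big|\le C\|\Gamma\|.\tag{6}$$

Set $M=\Sigma^{-1}\Gamma/2$, so that $\|M\|\le\|\Gamma\|$. The rows of $X(I+\delta M)$ have covariance $\Sigma+\delta\Gamma+O(\delta^2)$. Hence

$$\frac d{dv}\mathbb EF=\mathbb E\langle\nabla F,XM\rangle.$$

We will replace $XM$ by a much smaller vector field that has the same effect on $S_H$.

For any $q\times q$ matrix $Z$, the derivative of $S_H$ in the direction $XZ$ is

$$\mathcal L_S(Z)=(SZ+Z^\top S)_H.$$

We have $\mathcal L_\Sigma(M)=\Gamma_H=0$ and $\operatorname{Var}((SM)_{ij})\le8\|M_j\|^2/n$. Each column has at most $d+1$ retained entries, so

$$\mathbb E\|\mathcal L_S(M)\|^2\le C\|M\|^2/n.\tag{7}$$

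Let $\Omega$ be the set where $\|S-\Sigma\|_{\max}<\delta_0=1/(4(d+1))$. A matrix $Z\in\mathcal V_H$ has at most $d+1$ nonzero entries per column. On $\Omega$ it therefore satisfies

$$\tfrac14\|Z\|^2\le\|XZ\|^2/n\le3\|Z\|^2.\tag{8}$$

Since $\langle Z,\mathcal L_S(Z)\rangle=2\|XZ\|^2/n$, the restriction of $\mathcal L_S$ to $\mathcal V_H$ has an inverse of operator norm at most 2. On $\Omega$, define $B=B(X)\in\mathcal V_H$ by

$$\mathcal L_S(B)=\mathcal L_S(M).$$

By (7), $\mathbb E[\mathbf 1_\Omega\,n\|B\|^2]\le C\|M\|^2$.

Let $\psi$ be the piecewise linear function of $\|S-\Sigma\|_{\max}$ that equals one below $\delta_0/3$ and zero above $2\delta_0/3$. On $\Omega$, every column has $\|X_i\|^2\le3n$, so $\|\nabla\psi\|\le C$ almost everywhere. The field

$$V(X)=\psi XB+(1-\psi)XM$$

is locally Lipschitz and satisfies $\langle\nabla F,V\rangle=\langle\nabla F,XM\rangle$.

For a standard Gaussian vector $\xi$, the divergence inequality [16, Proposition 1.3.1] states that

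$$\mathbb E\big(\langle\xi,V\rangle-\operatorname{div}V\big)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|^2.$$

After a linear change of variables, integration by parts therefore gives

$$|\mathbb E\langle\nabla F,V\rangle|^2\le C\big(\mathbb E\|V\|^2+\mathbb E\|\nabla V\|^2\big).\tag{9}$$

We bound the two terms of $V$ separately. The field $(1-\psi)XM$ and its derivative have squared norms at most $C(n+\|X\|^2)\|M\|^2$. They vanish outside an event of probability at most $2q^2e^{-cn}$. By Cauchy–Schwarz and $q\le n$, their contribution to (9) is at most $C\|M\|^2$.

For $\psi XB$, inequality (8) gives $\|XB\|^2\le3n\|B\|^2$. Its derivative in a direction $Y$ is

$$\langle\nabla\psi,Y\rangle XB+\psi YB+\psi X\dot B,$$

where a dot denotes differentiation in that direction. As linear maps of $Y$, the first two terms have squared norm at most $Cn\|B\|^2$.

For the third term, differentiate the equation defining $B$ to get

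$$\mathcal L_S(\dot B)=\mathcal L_{\dot S}(M-B).$$

For fixed $Z$, the gradient of $(SZ)_{ij}=\langle X_i,XZ_j\rangle/n$ has squared norm at most

$$2\big(\|XZ_j\|^2+\|X_i\|^2\|Z_j\|^2\big)/n^2.$$

Sum this over the retained entries with $Z=M-B$. Using (8) and the bound on the inverse of $\mathcal L_S$, we find that the map $Y\mapsto X\dot B$ has squared norm at most

$$C\big(\|XZ\|^2/n+\|Z\|^2\big)\le C\big(\|XM\|^2/n+\|M\|^2+\|B\|^2\big)$$

on $\Omega$. Finally, $\mathbb E\|XM\|^2\le2n\|M\|^2$. Every contribution to (9) is thus at most $C\|M\|^2$, which proves (6). □

### 3.5 The Two Experiments

PROOF OF THEOREM 2. In experiment 0, take $\Theta=\Theta_0$, draw the sample, choose $T$ by Lemma 4, and set $H=H_T$. In experiment 1, draw $T$ uniformly among the sets of at least $m/4$ leaves, take $\Theta=\Theta_T$ and $H=H_T$, and draw the sample.

In both experiments, $\Theta\in\mathcal M(q,d,\kappa)$ and $E(\Theta)\subseteq H$. In experiment 0, $\Theta_e=0$. In experiment 1, Lemma 3 shows that $\Theta_e>0$ and

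$$n\Theta_e^2\ge\Big(\frac\rho{16}\Big)^2m^{1-6\alpha}\ge\Big(\frac\rho{16}\Big)^2\Big(\frac{s^{1+\varepsilon}}{5r}\Big)^{1-6\alpha}.$$

By (3), this is at least $s=n\beta^2$ when $s_0$ is large.

By Lemma 4, the law of $(T,S_{H_T})$ in experiment 0 is within $o(1)$ of its law for uniform $T$ and covariance $\Sigma_T$. By Lemma 3, the matrices $\Sigma_T$ and $\Theta_T^{-1}$ agree on $H_T$ and on the diagonal. They have eigenvalues in $[1/2,2]$ and are within distance $O(\tau)$. Since $q\le n$, Lemma 5 lets us exchange them at a further cost $O(\tau)=o(1)$. Conditioning on $|T|\ge m/4$ costs at most $e^{-m/8}$, and gives experiment 1. The total is at most $1/10$ when $s_0$ is large. □

## 4. RELATED WORK

Exact screening for the graphical lasso is due to Witten *et al.* [19] and Mazumder and Hastie [12]. Yang *et al.* [20] obtained a sufficient rule for structural penalties from the proximal operator. Definition 1 abstracts the step that these rules share, which is the passage to a reduced problem.

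Earlier obstructions to graph selection concern particular penalties or classes of penalties. Meinshausen [13] treated the $\ell_1$ norm, and Lee *et al.* [10] studied incoherence conditions for geometrically decomposable penalties. Kelner *et al.* [9] exhibited failures of the graphical lasso and CLIME on ill-conditioned models. Loh and Wainwright [11] avoided incoherence with nonconvex penalties, under other conditions that include a lower bound on all nonzero entries. Theorem 1 shows that, once weak edges are allowed, no penalty gives the guarantee of [17] from bounded degree and bounded eigenvalues alone. Methods outside formulation (1) achieve logarithmic sample complexity without incoherence [3, 15].

In regression, Ji and Jin [8] showed that the lasso and subset selection can have suboptimal phase diagrams for rare and weak signals. Su *et al.* [18] proved a tradeoff between false and missed discoveries along the lasso path. Celentano and Montanari [4] bounded the estimation error of a broad class of convex penalties in the proportional regime. We know of no earlier lower bound for Gaussian graph selection that covers all penalties and separates them from other methods by a polynomial factor.

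The idea that choosing a submodel can bias a single coefficient by the square root of the dimension comes from post-selection inference; see Berk *et al.* [2] and Bachoc *et al.* [1]. Our construction produces nearly this effect within graphical models of bounded degree, and makes the selected statistics imitate those of another sparse model. Rejection sampling and Gaussian integration by parts, used in Lemmas 4 and 5, are standard tools.

## 5. CONCLUSION AND FUTURE WORK

Penalized likelihood permits screening because its solution can be recomputed without the covariances of unselected pairs. We have shown that those covariances can be essential for deciding whether a strong edge is present. On well-conditioned networks of sufficiently large constant degree, with weak edges allowed, every penalty pays for this in the worst case. The requirement $n\beta^2\gtrsim\log p$ becomes $n\beta^2\ge\min(n,p)^{1-\varepsilon}$.

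We do not know whether this lower bound is tight, and the true cost may be larger. It also remains to decide whether edges of constant magnitude can be hidden in the same way, and how small the degree can be. On the practical side, it would be useful to know how few additional covariances a screened estimator must retain to recover the logarithmic rate.
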